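# The Role of Height in Hierarchical-Tree Clustering of Uniformly Random Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Summary.** Křivánek and Morávek proved that fitting a hierarchical tree of height $q$ with least absolute error is *NP*-hard for every $q\ge3$. We study the effect of $q$ when the dissimilarities of $n$ objects are independent and uniform on $(0,N)$, where $N\ge n$ is even. With high probability the best tree improves on the best tree of height 2 by $(\frac12+o(1))Nn\ln n$, and height 3 already suffices for this. For online algorithms the height does matter. At fixed height $q$, their threshold is an explicit fraction $\rho_q$ of this improvement, with $\rho_3=8/9$ and $1-\rho_q=\Theta(3^{-q})$. The threshold is approached in $O(n^2)$ operations. No algorithm that inserts objects irrevocably exceeds it, even with unlimited computation, an adaptive order, and limited look-ahead and advice. As a by-product we find the asymptotic optimum of Zahn's problem for a random symmetric relation of fixed density below $1/2$.

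## I. Introduction and Statement of the Main Result

Křivánek and Morávek [13] introduced a sequence of clustering problems $\mathsf{HIC}_q$, indexed by the height $q$ of the required tree. They proved hardness for $q=3$ and reduced each height to the next. In the worst case, then, additional levels never make the problem easier. We ask whether the same holds for a typical instance. Two questions have to be separated:

(i) Do additional levels improve the best fit?

(ii) Do they improve the fit that an algorithm can find?

Later work on this objective has concentrated on worst-case approximation [2], and constant factors are now known [3, 6]. On random data the trivial tree already has ratio $1+o(1)$, so these guarantees do not distinguish it from the optimum. Random dissimilarities are a classical null model for single linkage [14], but we know of no earlier determination of how much an optimal tree gains on them.

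The closest results concern a single cluster, namely a submatrix of large average in a Gaussian matrix. Its optimal value was found in [4]. The greedy procedure of Gamarnik and Li [10] attains the fraction $\sqrt{8/9}$ of that value, and Bhamidi, Gamarnik and Gong [5] proved that online algorithms do no better. The same constant governs greedy alignment of random graphs [7]. Our constant for $q=3$ is the counterpart of these results for partitions. The main new point is the exact threshold at every greater height, and its convergence to the optimum.

We use the terminology of [13]. Let $\Omega=\{1,\dots,n\}$ be the set of objects and $D=(d_{ij})$ a symmetric dissimilarity matrix. A *hierarchical tree* of *height* $q$ is a sequence $T=((P_1,l_1),\dots,(P_q,l_q))$ with integer *levels* $0=l_1<\dots<l_q$. The $P_k$ are partitions of $\Omega$, each properly refining the next, from the singletons $P_1$ to $P_q=\{\Omega\}$. Let $u\langle T\rangle(i,j)$ be the least $l_k$ such that $i,j$ share a class of $P_k$, and put
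$$F(T)=\sum_{i<j}|d_{ij}-u\langle T\rangle(i,j)|.$$
Problem $\mathsf{HIC}$ is to minimize $F$ over the set $\mathfrak A$ of all trees. Problem $\mathsf{HIC}_q$ is to minimize it over the set $\mathfrak A_q$ of trees of height $q$.

Throughout Sections I and II, $N=N(n)\ge n$ is an even integer and the $d_{ij}$, $i<j$, are independent and uniform on $(0,N)$. We write $\lambda=\ln n$, and "w.h.p." means with probability tending to 1. Let $T_0$ be the tree of height 2 with $l_2=N/2$. The *gain* of $T$ is
$$G(T)=\bigl(F(T_0)-F(T)\bigr)/N .$$

We consider algorithms for $\mathsf{HIC}_q$ that maintain nested partitions $P_2,\dots,P_{q-1}$ of the objects *placed* so far. A step chooses an unplaced object and extends the partitions to it, without changing them on the earlier objects. The levels are chosen at the end. The algorithm may use random bits and unlimited computation, and may read any entry of $D$ at any time. A pair is *early* if its entry is read while both its objects are unplaced.

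- The algorithm is *$m$-incremental* if at most $m$ early pairs end up in a common class of $P_{q-1}$. It may also receive $m$ initial bits of advice depending arbitrarily on $D$.
- It is *online* if it has no advice and places $1,2,\dots,n$ in this order, using for object $i$ only the entries among $1,\dots,i$.

Thus online algorithms are 0-incremental. This way of charging for look-ahead is taken from Gamarnik, Kızıldağ and Warnke [9].

Finally, define functions on $[0,\infty)$ and constants $\rho_q$ by
$$\varphi_0(v)=2\sqrt v-v,\qquad \varphi_{r+1}(b)=\sup_{L\ge0}\int_0^1\varphi_r(b+Ly)\,dy,\qquad \rho_q=\varphi_{q-2}(0).$$

**Theorem.** *In the uniform model above, let $q\ge3$ and $\varepsilon>0$ be fixed.*

(a) *W.h.p. both $\max_{\mathfrak A}G$ and $\max_{\mathfrak A_q}G$ equal $(\frac12+o(1))n\ln n$, while $\max_{\mathfrak A_2}G=O(n)$.*

(b) *There is an online algorithm, using $O(n^2)$ arithmetic operations, which w.h.p. returns $T\in\mathfrak A_q$ with $G(T)\ge\frac12(\rho_q-\varepsilon)n\ln n$.*

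(c) *If $m=o(n\ln n)$, the output of any $m$-incremental algorithm for $\mathsf{HIC}_q$ satisfies $G(T)\le\frac12(\rho_q+\varepsilon)n\ln n$ w.h.p.*

(d) *We have $\rho_3=8/9$ and $\frac1{43}\,3^{2-q}\le1-\rho_q\le3^{2-q}$.*

*Remarks.* 1) On these instances, a fraction $1-\varepsilon$ of the optimal gain in $\mathsf{HIC}$ is obtainable with a number of operations linear in the number of entries. Height $\log_3(1/\varepsilon)+O(1)$ is sufficient. For the algorithms in (c) it is also necessary, although an equally good tree of height 3 exists.

2) Part (c) fails with $m=O(n\ln n)$. The proof of (a) gives nearly optimal trees in which the classes of $P_{q-1}$ have size $O(\ln n)$, and exhaustive search finds them.

3) Part (c) concerns the stated class of algorithms. We prove no lower bound for arbitrary polynomial-time algorithms.

4) The recursion has the following meaning. An arriving object chooses among about $n$ positions. Each position has a *load* $v$, which measures how strongly the tree ties it to earlier objects, and the best position of load $v$ yields about $\frac\lambda2\varphi_0(v)$. The ideal load is 1. In a single cluster the load grows linearly with time, so most objects miss this value. A finer level can supply part of the missing load, and each such correction is one step of the recursion.

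## II. Proof of the Main Result

The Theorem will follow from eight lemmas. Put $x_{ij}=d_{ij}/N$, and call $\frac12-l/N$ the *depth* of a level $l$. Let
$$X_{ij}(s)=|x_{ij}-\tfrac12|-|x_{ij}-\tfrac12+s|,\qquad Y_{ij}(s)=X_{ij}(s)+s^2 .$$
If $s_{ij}$ is the depth of $u\langle T\rangle(i,j)$, then $G(T)=\sum_{i<j}X_{ij}(s_{ij})$.

The function $X_{ij}$ is concave and 1-Lipschitz. It vanishes at 0, and $X_{ij}(s)\le X_{ij}(-\frac12)$ for $s<-\frac12$. For $0\le s\le\frac12$, the variable $X_{ij}(s)$ equals $s$ with probability $\frac12-s$, equals $-s$ with probability $\frac12$, and is otherwise uniform on $(-s,s)$. Negative $s$ is symmetric. Using Hoeffding's lemma [12], we get for $|s|\le\frac12$ and all real $t$
$$\mathbb E\,Y_{ij}(s)=0,\qquad \operatorname{Var}Y_{ij}(s)=s^2(1+O(|s|)),\qquad \mathbb E\,e^{tY_{ij}(s)}\le e^{t^2s^2/2}.\tag{1}$$
Hence, for any fixed set of pairs with fixed depths in $[-\frac12,\frac12]$ and $V=\sum s_{ij}^2$,
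$$\mathbb E\exp\Bigl(2\sum X_{ij}(s_{ij})\Bigr)\le1,\qquad \mathbb P\Bigl(\pm\sum Y_{ij}(s_{ij})>\sqrt{2Vy}\Bigr)\le e^{-y}.\tag{2}$$

Let $\Gamma$ consist of 0 and those numbers $\pm\frac12(1+1/\lambda)^{-j}$, $j=0,1,\dots$, whose absolute value is at least $1/n$. Then $|\Gamma|=O(\lambda^2)$. Let $\bar s$ be the element of $\Gamma$ between 0 and $s$ that is closest to $s$. The map $s\mapsto\bar s$ is monotone.

**Lemma 1.** *W.h.p. every $T\in\mathfrak A$ satisfies*
$$G(T)-2n\le\sum_{i<j}X_{ij}(\bar s_{ij})\le(\tfrac12+o(1))n\lambda .$$

*Proof.* There are at most $(2n)^n$ rooted binary trees with leaf set $\Omega$. Assign elements of $\Gamma$ arbitrarily to the inner nodes, and give each pair the depth of its lowest common ancestor. This produces at most $(2n|\Gamma|)^n$ depth functions. By (2) and Markov's inequality, w.h.p. all of them satisfy
$$\sum X_{ij}(s_{ij})\le\tfrac12\bigl(n\ln(2n|\Gamma|)+n\bigr)=(\tfrac12+o(1))n\lambda.\tag{3}$$
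Every hierarchical tree has a binary refinement, so the second inequality follows.

For the first, fix a binary refinement of $T$. For an inner node $z$ of depth $s_z$, let $g_z(s)$ be the sum of $X_{ij}(s)$ over the pairs with lowest common ancestor $z$. We may raise depths below $-\frac12$ to $-\frac12$. If $\bar s_z=0$, then $|s_z|\le2/n$, and such nodes contribute at most $n$ in total. Otherwise concavity gives
$$g_z(s_z)\le(s_z/\bar s_z)\,g_z(\bar s_z)\le g_z(\bar s_z)+g_z(\bar s_z)^+/\lambda .$$
The sum $\sum_zg_z(\bar s_z)^+$ arises from another assignment, in which the nodes with negative terms receive depth 0. By (3) it is at most $n\lambda$ for large $n$. □

The matching lower bound comes from a general statement about partitions. Its proof combines planting, as in [1, 15], with Frieze's use of concentration to amplify a small probability [8].

**Lemma 2.** *Let $X$ be a fixed bounded random variable with $\mathbb EX<0$ and $\mathbb P(X>0)>0$. Let $\theta>0$ satisfy $\mathbb Ee^{\theta X}=1$, and let $X_{ij}$, $i<j$, be independent copies of $X$. Write $S(P)$ for the sum of $X_{ij}$ over the pairs inside the classes of a partition $P$. Then w.h.p.*
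$$\max_PS(P)=(1+o(1))\,n\lambda/\theta .$$
*This value is attained by a partition whose classes, apart from $O(\lambda)$ singletons, have a common size $\Theta(\lambda)$.*

*Proof.* There are at most $n^n$ partitions, and $\mathbb Ee^{\theta S(P)}=1$ for each. Markov's inequality gives the upper bound.

Put $\mu=\mathbb E[Xe^{\theta X}]>0$ and $k=\lfloor2\lambda/(\theta\mu)\rfloor$. We may assume that $k$ divides $n$, since leaving fewer than $k$ singletons affects only the error terms. Let $\mathcal P$ be the set of partitions into classes of size $k$, and let $Z$ be the average of $e^{\theta S(P)}$ over $\mathcal P$.

Define a second law $\mathbb Q$ as follows. Choose $P^*\in\mathcal P$ uniformly, and tilt each entry inside its classes by the density $e^{\theta X}$. Under $\mathbb Q$ the matrix has density $Z$ with respect to $\mathbb P$.

Let $e(R)$ be the number of pairs inside the classes of $R$, and $|R|$ the number of classes. The partition $P^*$ has at most $k^n$ refinements $R$. By Hoeffding's inequality, with $\mathbb Q$-probability at least $0.9$ they all satisfy
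$$|S(R)-\mu e(R)|\le\Delta,\qquad\text{where }\Delta=O\bigl(n\sqrt{k\ln k}\bigr)=o(n\lambda).\tag{4}$$
Condition on $P^*$ and on entries inside its classes for which (4) holds. If $R$ is the coarsest common refinement of $P$ and $P^*$, the conditional expectation of $e^{\theta S(P)}$ is $e^{\theta S(R)}$. Since $e(R)\le\frac k2(n-|R|)$, this is at most $e^{\theta\Delta}n^{n-|R|}$.

A uniformly random map $\Omega\to\{1,\dots,n/k\}$ has all fibres of size $k$ with probability at least $e^{-n}$. It is constant on the classes of $R$ with probability $(k/n)^{n-|R|}$. So the fraction of $\mathcal P$ refined by $R$ is at most $e^n(k/n)^{n-|R|}$. Summing over $R$ bounds the conditional expectation of $Z$ by
$$B=k^{2n}e^{n+\theta\Delta}=e^{o(n\lambda)}.$$

Put $f=\max_{\mathcal P}S$ and $t=\mu n(k-1)/2-\Delta=(1-o(1))n\lambda/\theta$. With $\mathbb Q$-probability at least $\frac12$ we have both $f\ge t$ and $Z\le10B$. Therefore
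$$\mathbb P(f\ge t)\ge1/(20B)=e^{-o(n\lambda)}.$$

Talagrand's inequality [17] states that a convex $L$-Lipschitz function of independent variables in $[-c,c]$ deviates from its median by at least $y$ with probability at most $4\exp(-y^2/(16c^2L^2))$. It applies to $f$ with $L^2=nk/2=O(n\lambda)$. Thus the median of $f$ is at least $t-o(n\lambda)$, and w.h.p. so is $f$. □

The next three lemmas are deterministic.

**Lemma 3.** *Each $\varphi_r$ is concave and satisfies $\varphi_0\le\varphi_r\le1$. Moreover $\varphi_1(0)=8/9$ and $3^{-r}/43\le1-\varphi_r(0)\le3^{-r}$.*

*Proof.* If $\varphi_r$ is concave, the integral defining $\varphi_{r+1}$ is jointly concave in $(b,L)$, so its supremum over $L$ is concave. The bounds $\varphi_0\le\varphi_r\le1$ are immediate. Also $\varphi_1(0)=\max_L(\frac43\sqrt L-\frac12L)=\frac89$.

Put $\psi_r=1-\varphi_r$. Then $\psi_0(v)=(1-v)^2/(1+\sqrt v)^2$, and $\psi_{r+1}(b)$ is the infimum of the averages of $\psi_r$ over intervals $[b,b+L]$. On $[1,\infty)$ the function $\psi_0$ increases, so $\psi_r=\psi_0$ there. Taking $L=1-b$ shows inductively that $\psi_r(b)\le3^{-r}(1-b)^2$ on $[0,1]$.

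We claim that $\psi_r(b)\ge c_r(1-b)^2$ on $[0,1]$, where
$$c_0=\tfrac14,\qquad c_{r+1}=\frac{c_r}{3(1+2\sqrt{c_r})}.$$
This is clear for $r=0$. For the induction step let $\delta=1-b>0$ and $y=2\delta\sqrt{c_r}\le1$.

- If $b+L\le1$, the average of $\psi_r$ is at least $c_r\delta^2/3$.
- If $1\le b+L\le1+y$, it is at least $c_r\delta^3/(3(\delta+y))=c_{r+1}\delta^2$.
- For $v\ge1+y$ we have $\psi_r(v)\ge y^2/6\ge c_{r+1}\delta^2$, so the bound persists for longer intervals.

This proves the claim. Since $2\sqrt{c_r}\le3^{-r/2}$, we obtain $3^rc_r\ge\frac14\exp\bigl(-\sum_{j\ge0}3^{-j/2}\bigr)>\frac1{43}$. □

A *pattern of order $r$* is a finite linearly ordered set with partitions $R_1,\dots,R_r$, each refining the next, and weights $\alpha_1,\dots,\alpha_r\ge0$. Let $\operatorname{rk}_k(w)$ be the number of elements preceding $w$ in its class of $R_k$. The *load* of $w$ is
$$v(w)=\sum_{k=1}^r\alpha_k\operatorname{rk}_k(w).$$

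**Lemma 4.** *In every pattern of order $r$, the average of $\varphi_0(v(w))$ is at most $\varphi_r(0)$.*

*Proof.* Put $v_k(w)=\sum_{j>k}\alpha_j\operatorname{rk}_j(w)$, so that $v_0=v$ and $v_r=0$. It suffices to prove, for each class $C$ of $R_k$, that
$$\sum_{w\in C}\varphi_{k-1}(v_{k-1}(w))\le\sum_{w\in C}\varphi_k(v_k(w)).$$
Write $f=\varphi_{k-1}$, $\alpha=\alpha_k$ and $p=|C|$. The class $C$ lies inside one class of each later partition. Hence the values $b_0,\dots,b_{p-1}$ of $v_k$ along $C$ are nondecreasing, and those of $v_{k-1}$ are $b_j+j\alpha$. By concavity, for all $i,j$,
$$f(b_i+i\alpha)+f(b_j+j\alpha)\le f(b_i+j\alpha)+f(b_j+i\alpha).$$
Summing over $i$ and $j$ gives
$$\sum_jf(b_j+j\alpha)\le\sum_j\frac1p\sum_{i=0}^{p-1}f(b_j+i\alpha).$$
For a concave function, the mean of $p$ equally spaced values is at least the mean of the two end values. It is therefore at most the average given by the trapezoidal rule, which is at most the integral average over the interval they span. So the $j$-th term on the right is at most $\varphi_k(b_j)$. □

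**Lemma 5.** *For $r\ge0$, $b\ge0$ and $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently small $h>0$, some pattern of order $r$ with weights $\alpha_k=h^{k+1}$ has the following properties.*

(i) *It has at most $Ch^{-r-1}$ elements, and all loads are at most $C$.*

(ii) *With $R_0$ denoting the singletons, each $R_{k-1}$ properly refines $R_k$, and $R_r$ has one class.*

(iii) *The average of $\varphi_0(b+v(w))$ is at least $\varphi_r(b)-\varepsilon$.*

*Proof.* For $r=0$ take a single element. Let $r\ge1$ and $\delta=\varepsilon/5$. Choose $L>0$ so that the average of $\varphi_{r-1}$ over $[b,b+L]$ is at least $\varphi_r(b)-\delta$. A positive $L$ is available because a concave function cannot jump down to the right of $b$.

Next choose $M\ge2$ so large that two conditions hold. First, the mean of $\varphi_{r-1}(b+tL/M)$ over $t=0,\dots,M-1$ is within $\delta$ of that average. Second, the uniformly continuous function $\varphi_0$ varies by at most $\delta$ on intervals of length $2L/M$. Let $\Pi_t$ be the pattern of order $r-1$ supplied by induction for $b+tL/M$ and $\delta$.

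For $t=0,\dots,M-1$ in turn, append copies of $\Pi_t$ until $\alpha_r$ times the total size is at least $(t+1)L/M$. Keep the partitions of the copies, and let $R_r$ have one class.

For each copy, $\alpha_r$ times its size is $O(h)$. So stage $t$ contributes a fraction $1/M+O(h)$ of all elements, and these satisfy
$$|\alpha_r\operatorname{rk}_r(w)-tL/M|\le L/M+O(h).$$
The average in (iii) is thus at least $\varphi_r(b)-4\delta-O(h)$. Properties (i) and (ii) follow from the construction. □

The construction uses finitely many constants $L,M$, which are independent of $h$ and can be taken rational. We now fill many copies of this pattern greedily. The rule for a single step is of the kind used in [7, 10].

**Lemma 6.** *Assertion (b) of the Theorem holds.*

*Proof.* Apply Lemma 5 with $r=q-2$, $b=0$, $h=1/\lambda$ and $\varepsilon/2$. Number the elements of the pattern $1,\dots,K$, where $K\le C\lambda^{q-1}$. Define depths $s_k>0$ by
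$$s_k^2=\tfrac\lambda2(\alpha_k+\dots+\alpha_r),\qquad 1\le k\le r.$$
Then $s_1=O(\lambda^{-1/2})$. For $p'<p$ put $a(p,p')=s_k$, where $k$ is least such that $p,p'$ share a class of $R_k$. We have
$$V_p:=\sum_{p'<p}a(p,p')^2=\tfrac\lambda2v(p)\le\tfrac12C\lambda .$$

Prepare $M=\lfloor n/K\rfloor$ empty copies of the pattern. In round $p=1,\dots,K$, the next $M$ objects fill position $p$ of the copies. The *score* of an arriving object $i$ for a copy is $\sum_{p'<p}X_{i,j(p')}(a(p,p'))$, where $j(p')$ occupies position $p'$ of that copy. The object enters the copy of highest score among those whose position $p$ is vacant. The fewer than $K$ objects left at the end remain singletons below $P_q$.

Let $P_{k+1}$ be given by $R_k$ in all copies. Let $l_{k+1}$ be the integer nearest to $N(\frac12-s_k)$, and let $l_q=N/2$. The numbers $s_1,\dots,s_r,0$ are separated by at least a fixed power of $1/\lambda$, so $T\in\mathfrak A_q$ for large $n$. The algorithm is online and spends $O(n)$ operations per object. Its gain is the sum of the chosen scores, up to a rounding error $O(nK/N)=O(K)$.

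Given the past, the scores of an arriving object are independent. Each has the form $Y-V_p$, where $Y$ is a sum of independent centred terms bounded by $2s_1$, with variance $(1+o(1))V_p$. By (2), w.h.p. every score ever computed is at least $-\sqrt{6\lambda V_p}-V_p$.

We use Kolmogorov's lower exponential bound [16, Theorem 5.2.2]. For each $\gamma>0$ there are $x_0,c_0>0$ with the following property. If a sum $Y$ of independent centred terms has variance $\sigma^2$, its terms are bounded by $c\sigma$, $x\ge x_0$ and $xc\le c_0$, then
$$\mathbb P(Y>x\sigma)\ge e^{-(1+\gamma)x^2/2}.$$

Fix a small $\gamma>0$ and take $x=(1-\gamma)\sqrt{2\lambda}$. If $V_p\ge\sqrt\lambda$, then $xc=O(\lambda^{-1/4})$, so each score exceeds $(1-2\gamma)\sqrt{2\lambda V_p}-V_p$ with probability at least $n^{\gamma-1}$. Suppose also that at least $M/\lambda=n^{1-o(1)}$ copies are available. Then, except with probability $\exp(-n^{\gamma-o(1)})$, the chosen score is at least
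$$\tfrac\lambda2\varphi_0(v(p))-2\gamma\sqrt C\,\lambda .$$

Only $O(n/\lambda)$ objects have fewer copies available, and each falls short of this bound by $O(\lambda)$. An object with $V_p<\sqrt\lambda$ falls short by $O(\lambda^{3/4})$. Lemma 5(iii) now gives, w.h.p.,
$$G(T)\ge\tfrac12\bigl(\rho_q-\varepsilon/2-4\gamma\sqrt C-o(1)\bigr)n\lambda .$$
Since $C$ does not depend on $\gamma$, the assertion follows. □

For the converse we first show that the top level, and all levels above $N/2$, can be ignored. This holds for every tree, however it was found.

**Lemma 7.** *Fix $q$. W.h.p., for every $T\in\mathfrak A_q$ there are $\sigma_2\ge\dots\ge\sigma_q=0$ in $\Gamma$ such that*
$$G(T)\le\sum_{k=2}^q\ \sum_{\{i,j\}\in E_k}X_{ij}(\sigma_k)+o(n\lambda).$$
*Here $E_k$ is the set of pairs joined by $P_k$ but not by $P_{k-1}$, and the error term is uniform in $T$.*

*Proof.* Let $\bar s_2\ge\dots\ge\bar s_q$ be the rounded depths of the levels, and let $\tau=\lambda^{3/4}/\sqrt n$. Put $\sigma_k=\bar s_k$ if $k<q$ and $\bar s_k>\tau$, and put $\sigma_k=0$ otherwise. By Lemma 1 it suffices to bound the contribution of the levels of the second kind. There are two cases.

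($\alpha$) *Levels with $|\bar s_k|\le\tau$.* Let $Y(P,s)$ be the sum of $Y_{ij}(s)$ over the pairs inside the classes of $P$. Such a level contributes at most $Y(P_k,\bar s_k)-Y(P_{k-1},\bar s_k)$. We show that w.h.p. $|Y(P,s)|=o(n\lambda)$ for all $P$ and all $s\in\Gamma$ with $|s|\le\tau$.

The classes of size at least $n/\lambda^2$ can be chosen in at most $(\lambda^2+1)^n$ ways, and their pairs have $V\le n^2\tau^2=n\lambda^{3/2}$. By (2) and a union bound they contribute $O(n\lambda^{3/4}\sqrt{\ln\lambda})$. The smaller classes can be chosen in at most $(n+1)^n$ ways. They contain at most $n^2/\lambda^2$ pairs, so $V\le n\lambda^{-1/2}$, and they contribute $O(n\lambda^{1/4})$.

($\beta$) *Levels with $\bar s_k<-\tau$, and level $q$ if $\bar s_q>\tau$.* If there are any, their indices form an interval $k_0,\dots,q$, and their pairs are those separated by $P_{k_0-1}$. Let a largest class of this partition have $n-t$ objects, where $t\ge1$. At least $nt/2$ pairs are separated, so $V\ge t\lambda^{3/2}/2$.

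These pairs and their depths are determined by the following data:

- the $t$ objects outside that class, in at most $n^t$ ways;
- fewer than $q$ partitions, each in at most $(t+1)^t\le n^t$ ways;
- the index $k_0$ and the depths, in at most $q|\Gamma|^q\le n$ ways.

By (2), each choice has a positive contribution with probability at most $e^{-V/2}$. Since $\sum_{t\ge1}n^{(q+2)t}e^{-t\lambda^{3/2}/4}\to0$, w.h.p. the total contribution of these levels is never positive. □

**Lemma 8.** *Assertion (c) of the Theorem holds.*

*Proof.* Fix the random bits of the algorithm. Fix $\eta\in(0,\frac12)$ with $\eta^{-2}$ an integer, and put $\Theta=\{\eta,2\eta,\dots,1/\eta\}$. Let $T$ be the output, and take $\sigma_2,\dots,\sigma_q$ from Lemma 7.

Call a class *large* if it has at least $\sqrt\lambda$ objects. For $2\le k<q$, obtain $P'_k$ from $P_k$ by breaking all other classes into singletons. These partitions are still nested. Let $a_{ij}=\sigma_k$ for the least $k$ such that $i,j$ share a class of $P'_k$, and let $a_{ij}=0$ if there is no such $k$. This alters the depths of Lemma 7 on at most $n\sqrt\lambda$ pairs.

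For an object $w$ put
$$V_w=\sum_{j\text{ placed before }w}a_{wj}^2,\qquad U_w=\sum_{\substack{j\text{ placed before }w\\ \{w,j\}\text{ not early}}}Y_{wj}(a_{wj}).$$
At most $m$ early pairs have nonzero depth. Hence w.h.p.
$$G(T)\le\sum_w(U_w-V_w)+o(n\lambda).\tag{5}$$
The numbers $v_w=2V_w/\lambda$ are the loads in a pattern of order $q-2$. Its order is the order of placement, its partitions are the $P'_k$, and its weights are $2(\sigma_k^2-\sigma_{k+1}^2)/\lambda$. By Lemma 4,
$$\sum_w\varphi_0(v_w)\le\rho_qn.\tag{6}$$

We claim that w.h.p., simultaneously for all $W\subseteq\Omega$ and all choices $t_w\in\Theta$,
$$\sum_{w\in W}\bigl(t_wU_w-\tfrac12t_w^2V_w\bigr)\le|W|\lambda+o(n\lambda).\tag{7}$$

Define the *address* of $w$ as the tuple $(f_2,\dots,f_{q-1})$, where $f_k$ is the first-placed object of the class of $w$ in $P_k$ if that class is large, and is blank otherwise. An address that is not entirely blank is determined by the lowest large class containing $w$. So at most $1+qn/\sqrt\lambda$ addresses occur.

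A *guess* consists of:

- an advice string and depths $\sigma_2,\dots,\sigma_{q-1}\in\Gamma$;
- a list of at most $1+qn/\sqrt\lambda$ tuples;
- a set $W$ and, for each $w\in W$, a number $t_w\in\Theta$ and a tuple from the list.

The number of guesses with $|W|=p$ is at most $n^pe^B$, where $B=o(n\lambda)$ does not depend on $p$.

Fix a guess and run the algorithm with the guessed advice. Whenever an object $j$ is placed, consider each unplaced $w\in W$ for which $\{w,j\}$ is not early. Let $\hat a_{wj}=\sigma_k$ for the least $k$ such that the first-placed object of the class of $j$ in $P_k$ is the entry $f_k$ of the tuple guessed for $w$. Let $\hat a_{wj}=0$ if there is no such $k$. Then reveal $x_{wj}$.

The value $\hat a_{wj}$ depends only on the guess and on entries already revealed, while $x_{wj}$ has not been read before. By (1), the product of all the factors
$$\exp\bigl(t_wY_{wj}(\hat a_{wj})-\tfrac12t_w^2\hat a_{wj}^2\bigr)$$
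has expectation at most 1. By Markov's inequality and a union bound, w.h.p. its logarithm is at most $|W|\lambda+B+n$ for every guess.

Take the guess containing the true advice, depths and addresses. The first-placed object of a class never changes, so $\hat a_{wj}=a_{wj}$ for all pairs considered. Including the early pairs in $V_w$ only decreases the left side of (7). This proves the claim.

Now let $t_w$ be the least element of $\Theta$ that is at least $\sqrt{2\lambda/V_w}$, or $1/\eta$ if there is none. In either case
$$\tfrac12t_wV_w+\lambda/t_w\le\sqrt{2\lambda V_w}+\eta(V_w+\lambda).$$
Put $e_w=(t_wU_w-\frac12t_w^2V_w-\lambda)^+$. Applying (7) to $W=\{w:e_w>0\}$ gives $\sum_we_w=o(n\lambda)$. Furthermore,
$$U_w-V_w\le\tfrac\lambda2\bigl(\varphi_0(v_w)+\eta v_w+2\eta\bigr)+\frac{e_w}\eta\le\tfrac\lambda2\bigl((1-2\eta)\varphi_0(v_w)+6\eta\bigr)+\frac{e_w}\eta,$$
where we used $4-2\varphi_0(v)-v=(2-\sqrt v)^2\ge0$. Together with (5) and (6), this yields
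$$G(T)\le\tfrac12(\rho_q+6\eta+o(1))n\lambda .$$
It remains to take $6\eta<\varepsilon$. □

*Proof of the Theorem.* Parts (b), (c) and (d) are Lemmas 6, 8 and 3. The upper bound in (a) is contained in Lemma 1. For height 2, inequality (2) gives $\max_{s\in\Gamma}\sum_{i<j}X_{ij}(s)\le n$ w.h.p., so Lemma 1 bounds the gain by $3n$.

For the lower bound in (a), let $0<\delta<1$. By (1) and $|X_{ij}(s)|\le s$, we have
$$\ln\mathbb E\,e^{tX_{ij}(s)}=s^2(\tfrac12t^2-t)+O(s^3)\qquad(0\le t\le3,\ s\downarrow0).$$
Hence for a sufficiently small fixed $s>0$, Lemma 2 applies to $X_{ij}(s)$ with $\theta<2+\delta$. Use the resulting partition at the integer level nearest to $N(\frac12-s)$, and put the root at level $N/2$. This tree has height 3, and w.h.p. its gain is at least $(1-o(1))n\lambda/(2+\delta)$.

To obtain height $q$, choose $q-3$ disjoint pairs inside the classes and join them at levels $1,\dots,q-3$. The gain changes by at most $q$. As $\delta$ was arbitrary, the proof is complete. □

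*Remark.* The Theorem also holds for the least-squares criterion of Hartigan [11]. Define the gain as the decrease of $\sum(d_{ij}-u\langle T\rangle(i,j))^2$ relative to $T_0$, divided by $N^2$. Multiply gains by 3 and depths by $\sqrt3$. A pair then contributes $2\sqrt3\,s(\frac12-x_{ij})-s^2$. This function is concave, vanishes at 0, and is Lipschitz on the relevant range $|s|\le\sqrt3/2$. It satisfies (1) because $\sinh y\le ye^{y^2/6}$ for $y\ge0$. The proofs therefore apply with changed absolute constants. The factor $\frac12$ in (a)–(c) becomes $\frac16$, and the numbers $\rho_q$ are unchanged.

## III. Best Approximation of a Random Symmetric Relation by an Equivalence

Zahn [18] asked for an equivalence $e$ minimizing $\operatorname{card}(s\triangle e)$ for a given symmetric relation $s$. The decision version was proved *NP*-complete in [13]. Lemma 2 determines the typical optimum.

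**Corollary.** *Fix $0<p<\frac12$. Let $s$ be the reflexive symmetric relation on $\Omega$ in which each unordered pair of distinct objects is related independently with probability $p$. Then w.h.p.*
$$\min_e\operatorname{card}(s\triangle e)=\operatorname{card}(s)-n-(2+o(1))\,\frac{n\ln n}{\ln((1-p)/p)} .$$

*Proof.* Put $X_{ij}=1$ if $(i,j)\in s$ and $X_{ij}=-1$ otherwise. If $P$ is the partition into the classes of $e$, then
$$\operatorname{card}(s\triangle e)=\operatorname{card}(s)-n-2S(P).$$
The positive root of $pe^\theta+(1-p)e^{-\theta}=1$ is $\theta=\ln((1-p)/p)$, and Lemma 2 applies. □
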